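# Jensen's Inequality on Matrix Groups and the Semidefinite Inapproximability of Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of polynomials is a Jensen class, in the sense of Guo, Guo and Li, if every normalized positive linear functional dominates one point evaluation on the whole family. We study this property for the Kempf–Ness polynomials of a reductive matrix group, which are the geodesically convex objectives behind operator and tensor scaling. On every ball in the group, they form a Jensen class at a finite relaxation order that is independent of the data. On the whole group, every semidefinite formulation can fail. For $n\ge3$, the capacity of a completely positive map on $n\times n$ matrices cannot be approximated within *any* constant factor by a semidefinite representable function of *any* size, although it is computable in polynomial time. The same holds for the capacity of an $n$-tuple of positive semidefinite matrices. For tensors in $(\mathbb R^n)^{\otimes r}$, $n\ge2$, we obtain a complete classification: the capacity is semidefinite representable if $r=1$ or $(n,r)=(2,2)$, and it has no constant-factor approximation otherwise.

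## 1. Introduction

A basic task in polynomial optimization is to recognize the nonconvex problems that are semidefinite programs (SDPs) in disguise. Lasserre [19] showed that sum-of-squares convex (SOS-convex) polynomials satisfy Jensen's inequality for all normalized positive functionals, which makes their moment relaxations exact. Guo, Guo and Li [14] recently turned this property into a definition. They call $\mathfrak J\subseteq\mathbb R[x]_m$ a *Jensen class* if every normalized positive functional $L$ has a point $\Phi(L)$ such that
$$L(f)\ge f(\Phi(L))\qquad\text{for all } f\in\mathfrak J .$$
They constructed nonconvex examples, gave a composition principle, and asked how far the connection between Jensen's inequality and moment methods reaches.

A prominent family of nonconvex problems satisfies Jensen's inequality for *probability measures*. Let $G$ be an algebraic matrix group that is closed under transposition. For $\rho\succeq0$, put
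$$f_\rho(g)=\operatorname{tr}(g\rho g^T),\qquad \operatorname{cap}_G(\rho)=\inf_{g\in G}f_\rho(g).$$
The polynomials $f_\rho$ are geodesically convex [18], and their minimization is the subject of noncommutative optimization [9]. Diagonal groups give geometric programming and matrix scaling. Two other groups give, up to normalization, the capacities of Gurvits and Samorodnitsky [17] and of Gurvits [15]:
$$\operatorname{Cap}(\rho_1,\dots,\rho_n)=\inf_{t>0,\ \prod t_i=1}\det\Big(\sum_i t_i\rho_i\Big),\qquad \operatorname{Cap}(T)=\inf_{X\succ0,\ \det X=1}\det T(X).$$
Here the $\rho_i$ are positive semidefinite $n\times n$ matrices, and $T$ is a completely positive map on $n\times n$ matrices. Both quantities can be computed to high precision in polynomial time [1, 12, 17], and their $n$-th roots are concave and semialgebraic. Allen-Zhu et al. [1] note that the change of variables that makes matrix scaling convex appears to have no analogue for operators; see also [3].

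We are thus led to the following question: *does Jensen's inequality on a matrix group extend from measures to positive functionals, so that capacities are computed by semidefinite programs?*

On bounded sets the answer is yes. For every group and every ball in it, a single order of the moment hierarchy is exact for all $\rho$. No nondegeneracy is assumed, in contrast to [21]. The corresponding statement for convex polynomials is false.

On the whole group the answer is no, even approximately. *For $n\ge3$ and every $\varepsilon>0$, no semidefinite representable function lies between $\varepsilon\operatorname{Cap}^{1/n}$ and $\operatorname{Cap}^{1/n}$.* This excludes moment relaxations of every order in every system of coordinates. For diagonal groups, by contrast, the capacity is exactly representable.

The first convex semialgebraic sets without semidefinite representations are due to Scheiderer [24]. Later examples include separable states [11], copositive matrices [6] and certain hyperbolicity cones [22]. Our starting point is the factorization theorem of [13], in the semialgebraic form used in [11]. We then combine the translation and scaling argument of [11, 24] with the fractional powers that appear in [6]. For capacities there is no obstruction on any bounded part of the group, so the argument has to be carried out at infinity.

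Our contributions are the following.

1. Kempf–Ness polynomials form a Jensen class on every ball (Theorem 3.1). This gives a theorem of the alternative with universal quantifiers, and exact relaxations (Theorem 5.1).
2. The capacities of tuples, operators and cubical tensors are classified: each is either exactly representable or not approximable within any factor (Theorems 4.1 and 4.2).
3. The same failure occurs for every reductive group containing $SL_3$ or $SL_2\times SL_2$, once two scalar variables are adjoined (Theorem 4.3).
4. An explicit class of polynomials satisfies Jensen's inequality for measures, but no surjective polynomial substitution makes it a Jensen class (Corollary 5.2).

Section 2 fixes notation. Section 3 treats balls and gives a criterion for the whole group. Section 4 contains the classification, Section 5 the applications, and Section 6 some conclusions. Two technical proofs are deferred to the appendices.

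## 2. Notation and Preliminaries

We write $\mathbb S^N$ and $\mathbb S^N_+$ for the real symmetric and positive semidefinite matrices. We use the trace inner product and the Frobenius norm. For semialgebraic functions we refer to [5].

A *spectrahedral shadow* of size $\nu$ is an affine image of a set $\{\xi\mid A(\xi)\succeq0\}$, where $A$ is an affine map into $\mathbb S^\nu$. Shadows are closed under finite intersections and under affine images and preimages. The affine functions that are nonnegative on a shadow again form a shadow [20].

For a finite-dimensional space $W$ of real functions, let $W^2$ be the span of products of two elements. Let $\Sigma W\subseteq W^2$ be the cone of sums of squares of elements of $W$. This cone is a shadow.

**Lemma 2.1 (Factorization [11, 13]).** *Let $S\neq\emptyset$ be a shadow of size $\nu$. Let $(a_z)_{z\in\Omega}$ be a semialgebraic family of affine functions that are nonnegative on $S$. Then there are $A_v,Y_z\in\mathbb S_+^{\nu+1}$, with $z\mapsto Y_z$ semialgebraic, such that*
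$$a_z(v)=\langle A_v,Y_z\rangle=\|A_v^{1/2}Y_z^{1/2}\|^2\qquad(v\in S,\ z\in\Omega).$$

*Proof.* Restrict the pencil to the affine hull of its feasible set, and remove the common kernel. It is then strictly feasible. Append an identity block to reach size $\nu+1$. By semidefinite duality, the pull-back of $a_z$ equals $\langle A(\xi),Y_z\rangle$ for some $Y_z\succeq0$. Choose $Y_z$ semialgebraically, and let $A_v=A(\xi)$ for a feasible $\xi$ above $v$. ∎

For variables $d\in\mathbb R^p_{>0}$ and $x\in\mathbb R^l$, let $\mathbb R[d^{\mathbb Q},x]$ be the span of the monomials $d^\alpha x^\gamma$ with $\alpha\in\mathbb Q^p$ and $\gamma\in\mathbb N^l$. The next fact reduces to the polynomial case by clearing denominators.

**Lemma 2.2 (Newton polytopes [23]).** *If $F=\sum_j\phi_j^2$ in $\mathbb R[d^{\mathbb Q},x]$, then every exponent of every $\phi_j$ lies in $\frac12\operatorname{conv}(\operatorname{supp}F)$.*

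**Theorem 2.1 (Matrix Positivstellensatz [25]).** *Let $V$ be a real algebraic set, and let $q_1,\dots,q_m$ generate an Archimedean quadratic module. Suppose that a symmetric polynomial matrix $S$ is positive definite on $\{z\in V\mid q_i(z)\ge0\ \forall i\}$. Then $S=T_0^TT_0+\sum_iq_iT_i^TT_i$ on $V$, for some polynomial matrices $T_i$.*

A *self-adjoint group* is a group $G\subseteq\{g\in\mathbb R^{N\times N}\mid\det g=\pm1\}$ that is an algebraic set and is closed under transposition. On such a group, $g^{-1}$ is a polynomial function of $g$. Let $\mathfrak g$ be its Lie algebra, and put $\mathfrak p=\mathfrak g\cap\mathbb S^N$. We use two standard decompositions [26].

- *Polar decomposition.* The set $\mathcal P_G:=\{g^Tg\mid g\in G\}$ equals $\exp\mathfrak p$.
- *Iwasawa decomposition.* Every element of $\mathcal P_G$ equals $b^Tb$ for some $b$ in a subgroup $B=AU$. This subgroup has global coordinates
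$$b(d,x)=a(d)\exp\Big(\sum_jx_jE_j\Big),\qquad(d,x)\in\mathbb R^p_{>0}\times\mathbb R^l. \tag{1}$$

In (1), $a$ is a homomorphism with Laurent polynomial entries, and the unipotent group $U$ has polynomial entries and a polynomial group law. Moreover, $a(d)^{-1}E_ja(d)=d^{\beta_j}E_j$, where the vectors $\beta_j$ lie in an open half-space through the origin. For $SL_n$, the group $B$ consists of the upper triangular matrices with positive diagonal and determinant one.

## 3. Jensen classes on matrix groups

Throughout this section, $G$ is a self-adjoint group.

### 3.1. Definition and basic properties

For $\rho\in\mathbb S^N_+$, we call $f_\rho(g)=\langle\rho,g^Tg\rangle$ a *Kempf–Ness polynomial*, and $\operatorname{cap}_G(\rho)=\inf_Gf_\rho$ its *capacity*. For a function $\varphi$ on $\mathbb S^N_+$, let $\operatorname{hyp}\varphi=\{(\rho,t)\mid\rho\succeq0,\ t\le\varphi(\rho)\}$.

**Definition 3.1 (Semidefinite approximation).** Let $0<\varepsilon\le1$. An *$\varepsilon$-approximation* of $\operatorname{cap}_G$ is a spectrahedral shadow $S$ with
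$$\operatorname{hyp}(\varepsilon\operatorname{cap}_G)\subseteq S\subseteq\operatorname{hyp}(\operatorname{cap}_G).$$
The capacity is *representable* if it has a $1$-approximation. It is *inapproximable* if it has no $\varepsilon$-approximation for any $\varepsilon>0$.

This definition covers SDPs in which $\rho$ enters the constraints affinely. By duality, it also covers SDPs with a fixed feasible set in which $\rho$ enters the objective affinely.

**Definition 3.2 (Moment models and Jensen maps).** A *moment model* consists of a set $\Omega$, a surjection $P:\Omega\to\mathcal P_G$, and a finite-dimensional space $W\ni1$ of functions on $\Omega$ such that the entries of $P$ lie in $W^2$. Let $\mathcal B_W$ be the set of linear functionals on $W^2$ that are nonnegative on $\Sigma W$ and satisfy $L(1)=1$. An *$\varepsilon$-Jensen map* is a map $\Phi:\mathcal B_W\to\Omega$ such that
$$L(\langle\rho,P\rangle)\ge\varepsilon\,\langle\rho,P(\Phi(L))\rangle\qquad\text{for all }L\in\mathcal B_W,\ \rho\succeq0.$$

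For $\Omega=\mathbb R^n$, $W=\mathbb R[x]_{m/2}$ and $\varepsilon=1$, this is the notion of [14].

**Lemma 3.1.** *(i) The set $\mathcal C_G:=\mathcal P_G+\mathbb S^N_+$ is closed and convex. Hence $M\in\mathcal C_G$ if and only if $\langle\rho,M\rangle\ge\operatorname{cap}_G(\rho)$ for all $\rho\succeq0$.*

*(ii) If $\rho\succeq0$ is orthogonal to $\mathfrak p$, then $\operatorname{cap}_G(\rho)=\operatorname{tr}\rho$.*

*Proof.* Closedness holds because closed balls in $G$ are compact. Given $g,h\in G$, write $g^Tg=h^Te^Yh$ with $Y\in\mathfrak p$. For $t\in[0,1]$,
$$(1-t)h^Th+t\,g^Tg\succeq h^Te^{tY}h\in\mathcal P_G .$$
This proves convexity, and separation gives the rest of (i). Part (ii) follows from $e^Y\succeq I+Y$. ∎

These are classical facts about geodesic convexity. By (i), every probability measure $\mu$ on $G$ with finite second moments has a point $h$ such that $\int f_\rho\,d\mu\ge f_\rho(h)$ for all $\rho\succeq0$.

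### 3.2. Jensen's inequality on balls

The matrix inequality $X-I\succeq\log X$ proves that critical points of $f_\rho$ are minimizers. The next lemma replaces the logarithm by a polynomial map.

**Lemma 3.2 (A polynomial logarithm).** *For every compact $\mathcal K\subseteq\mathcal P_G$, there are polynomial maps $\ell:G\to\mathfrak g$ and $S:G\to\mathbb R^{N\times N}$ such that*
$$X-I=\ell(X)+(X-I)\,S(X)\,(X-I)\qquad(X\in G), \tag{2}$$
*and $S(X)+S(X)^T\succ0$ for all $X\in\mathcal K$.*

*Proof.* See Appendix A. ∎

For $R>N$, let $G_R=\{g\in G\mid\|g\|^2\le R\}$. Let $\mathscr Q_k$ be the cone of functions on $G$ of the form $\sigma_0+(R-\|g\|^2)\sigma_1$, where the $\sigma_i$ are SOS and both terms have degree at most $2k$. Let $\mathcal B_k$ be the set of linear functionals on polynomial functions of degree at most $2k$ on $G$ that are nonnegative on $\mathscr Q_k$ and satisfy $L(1)=1$.

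**Theorem 3.1 (Kempf–Ness polynomials form a Jensen class on every ball).** *For every $R>N$, there is an order $k=k(G,R)$ with the following properties.*

*(i) $f_\rho-\min_{G_R}f_\rho\in\mathscr Q_k$ for every $\rho\succeq0$.*

*(ii) There is a map $\Phi:\mathcal B_k\to G_R$ such that $L(f_\rho)\ge f_\rho(\Phi(L))$ for all $L\in\mathcal B_k$ and $\rho\succeq0$.*

*Proof.* [Proof of (i)] Put $X=X(g,h)=(gh^{-1})^T(gh^{-1})$. Apply Lemma 3.2 to the compact set $X(G_R\times G_R)$. By Theorem 2.1, there are polynomial matrices $T_i(g,h)$ such that
$$\tfrac12\big(S(X)+S(X)^T\big)=\sum_{i=0}^2q_i\,T_i^TT_i\quad\text{on }G\times G,$$
where $q_0=1$, $q_1=R-\|g\|^2$ and $q_2=R-\|h\|^2$. None of these objects depends on $\rho$.

Now fix $\rho\succeq0$, and let $h$ minimize $f_\rho$ on $G_R$. Then $h^Th$ minimizes $\langle\rho,M\rangle$ on the compact convex set
$$\mathcal D_R=\{M\in\mathcal C_G\mid\operatorname{tr}M\le R\}.$$
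The matrix $I$ is a Slater point for the trace constraint. Hence there is $\lambda\ge0$ with $\lambda(R-\|h\|^2)=0$ such that $h$ minimizes $f_{\rho+\lambda I}$ on all of $G$.

Put $\sigma=h(\rho+\lambda I)h^T$. Differentiating along the curves $e^{tY}h$ shows that $\sigma$ is orthogonal to $\mathfrak g$. Moreover, $\langle\sigma,X-I\rangle=f_{\rho+\lambda I}(g)-f_{\rho+\lambda I}(h)$. Pairing (2) with $\sigma$ therefore removes $\ell$ and gives
$$f_\rho(g)-f_\rho(h)=\lambda q_1+\sum_{i=0}^2q_i\,\big\|T_i\,(X-I)\,\sigma^{1/2}\big\|^2 .$$
For fixed $h$, the factor $q_2$ is a nonnegative constant. So the right-hand side lies in $\mathscr Q_k$, for a $k$ that depends only on the degrees of the $T_i$.

[Proof of (ii)] Let $M=L(g^Tg)$. By (i), $\langle\rho,M\rangle\ge\min_{\mathcal D_R}\langle\rho,\cdot\rangle$ for all $\rho\succeq0$. Separation gives $M\in\mathcal D_R+\mathbb S^N_+$. Hence $M\succeq h^Th$ for some $h\in G_R$, and we set $\Phi(L)=h$. ∎

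**Remark 3.1 (Comparison with convex polynomials).** Finite convergence under Euclidean convexity assumptions is studied in [10, 19], but convexity alone does not suffice. Take a convex form that is not SOS [4], and minimize it over the unit ball. A certificate of any order would express the form as a sum of squares, by comparison of the lowest-degree terms.

### 3.3. A criterion on the whole group

We identify functions on $B$ with functions of $(d,x)$ through (1).

**Proposition 3.1.** *Let $\mathcal F$ be a set of functions on $B$ that is invariant under right translations. Suppose that $\mathcal F\subseteq\Sigma W$ for a finite-dimensional space $W$ of semialgebraic functions. Then $\mathcal F\subseteq\Sigma W_0$ for a finite-dimensional space $W_0\subseteq\mathbb R[d^{\mathbb Q},x]$.*

*Proof.* See Appendix B. ∎

**Theorem 3.2.** *For $0<\varepsilon\le1$, the following statements are equivalent.*

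*(i) Some moment model has an $\varepsilon$-Jensen map.*

*(ii) The function $\operatorname{cap}_G$ has an $\varepsilon$-approximation.*

*(iii) There is a finite-dimensional $W_0\subseteq\mathbb R[d^{\mathbb Q},x]$ such that $f_\rho(b(d,x))-\varepsilon\operatorname{cap}_G(\rho)\in\Sigma W_0$ for all $\rho\succeq0$.*

*Proof.* [(i) ⟹ (ii)] The set $\mathcal B_W$ is a spectrahedron, so
$$S=\{(\rho,t)\mid\rho\succeq0,\ L(\langle\rho,P\rangle)\ge t\ \ \forall L\in\mathcal B_W\}$$
is a shadow. Point evaluations show that $S\subseteq\operatorname{hyp}(\operatorname{cap}_G)$. The Jensen map shows that $S\supseteq\operatorname{hyp}(\varepsilon\operatorname{cap}_G)$.

[(ii) ⟹ (iii)] For $b\in B$, the affine function $(\rho,t)\mapsto f_\rho(b)-t$ is nonnegative on the approximation. Apply Lemma 2.1, and let $W$ be spanned by the entries of $Y_b^{1/2}$. Then
$$\mathcal F:=\{f_\rho|_B-\varepsilon\operatorname{cap}_G(\rho)\mid\rho\succeq0\}\subseteq\Sigma W.$$
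For $c\in B$, we have $f_\rho(bc)=f_{c\rho c^T}(b)$ and $\operatorname{cap}_G(c\rho c^T)=\operatorname{cap}_G(\rho)$. Thus $\mathcal F$ is right invariant, and Proposition 3.1 applies.

[(iii) ⟹ (i)] Take $\Omega=B$ and $P=b^Tb$. Let $W$ be spanned by $W_0$, the constant $1$ and the entries of $b$. Every $L\in\mathcal B_W$ satisfies $\langle\rho,L(P)\rangle\ge\varepsilon\operatorname{cap}_G(\rho)$ for all $\rho\succeq0$. By Lemma 3.1, $L(P)\in\varepsilon\,\mathcal C_G$, which provides $\Phi(L)$. ∎

**Example 3.1 (Diagonal groups).** If $G$ is diagonal, then $\mathfrak p$ is a rational subspace of $\mathbb R^N$ orthogonal to $(1,\dots,1)$. By Farkas' lemma, a vector $m\ge0$ dominates a point of $\exp\mathfrak p$ exactly when $\prod_im_i^{\lambda_i}\ge1$ for the finitely many extreme rays $\lambda$ of $\mathbb R^N_+\cap\mathfrak p^\perp$. These rays are rational, so the conditions are semidefinite representable [2]. Thus $\mathcal C_G$ is a shadow, and $\operatorname{cap}_G$ is representable.

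## 4. Classes of inapproximable capacities

### 4.1. A basic obstruction

**Lemma 4.1.** *Let $n\ge3$, and let $c_1,\dots,c_n,\eta>0$. Consider positive variables $\delta,s_1,\dots,s_n$ and real variables $x_2,\dots,x_n$, and put $x_1=\delta-x_2-\dots-x_n$. Then*
$$F=\sum_{i=1}^ns_i^2(x_i^2+c_i)-\eta\,(\delta s_1\cdots s_n)^{2/n} \tag{3}$$
*is not a sum of squares in $\mathbb R[\delta^{\mathbb Q},s^{\mathbb Q},x_2,\dots,x_n]$.*

*Proof.* Suppose that $F=\sum_j\phi_j^2$. In the variables $(\delta,x_2,\dots,x_n)$, the exponents of $F$ are nonnegative and have total degree at most $2$. By Lemma 2.2, those of $\phi_j$ are nonnegative and have total degree at most $1$. The exponents of the $x_i$ are integers, so
$$\phi_j=\lambda_j+\sum_{0\le q<1}\delta^q\phi_{j,q}(s),$$
where $\lambda_j$ is a linear form in $(\delta,x_2,\dots,x_n)$ with coefficients depending on $s$.

Fix $i$, and substitute $(x_1,\dots,x_n)=\delta e_i$. Then $F$ becomes
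$$\delta^2s_i^2+\sum_mc_ms_m^2-\eta\,(\delta s_1\cdots s_n)^{2/n}.$$
Each monomial $\delta^qs^\gamma$ in this expression satisfies $\gamma_i\ge q$ and $\sum_m\gamma_m=2$. The substitution turns $\lambda_j$ into $\delta$ times a function of $s$, and leaves the other terms of $\phi_j$ unchanged. By Lemma 2.2, each monomial $s^\gamma$ of $\phi_{j,q}$ therefore satisfies $\gamma_i\ge q$ and $\sum_m\gamma_m=1$. This holds for every $i$. Consequently, $\phi_{j,q}=0$ for $q>1/n$.

Finally, compare the terms of degree $2/n$ in $(\delta,x_2,\dots,x_n)$. Since $2/n<1$, the forms $\lambda_j$ do not contribute. We obtain
$$\sum_j\phi_{j,1/n}(s)^2=-\eta\,(s_1\cdots s_n)^{2/n},$$
which is impossible. ∎

### 4.2. Tuples of positive semidefinite matrices

Let $G_n$ be the group of matrices $g\otimes\operatorname{diag}(s)$, where $g\in\mathbb R^{n\times n}$ and $|\det g|=|s_1\cdots s_n|=1$. For this group, $f_\rho$ depends only on the part $\sum_i\rho_i\otimes e_ie_i^T$ of $\rho$, and it equals $\sum_is_i^2\operatorname{tr}(g\rho_ig^T)$. Since $\inf_{|\det g|=1}\operatorname{tr}(gAg^T)=n(\det A)^{1/n}$ for $A\succeq0$, we have
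$$\operatorname{cap}_{G_n}(\rho)=n\operatorname{Cap}(\rho_1,\dots,\rho_n)^{1/n}.$$

**Theorem 4.1 (Capacity of tuples).** *For every $n\ge3$, the function $\operatorname{Cap}(\rho_1,\dots,\rho_n)^{1/n}$ is inapproximable.*

*Proof.* Take $\rho_i=u_iu_i^T$, where $u_1=e_1-e_2-\dots-e_n$ and $u_i=e_i$ for $i\ge2$. Then $\det(\sum_it_i\rho_i)=t_1\cdots t_n$, so $\operatorname{cap}_{G_n}(\rho)=n$.

Suppose that an $\varepsilon$-approximation exists. By Theorem 3.2, the function $f_\rho-\varepsilon n$ is a sum of squares on $B=\{b\otimes\operatorname{diag}(s)\}$. The ring in question is generated by the entries of the triangular matrix $b$ and the rational powers of the $b_{ii}$ and $s_i$.

Let $b_0$ be the identity matrix with its first row replaced by $(\delta,x_2,\dots,x_n)$. With $x_1$ as in Lemma 4.1,
$$\|b_0u_1\|^2=x_1^2+n-1,\qquad\|b_0u_i\|^2=x_i^2+1\quad(i\ge2).$$
Substitute $\delta^{-1/n}b_0$ for $b$ and $s/(s_1\cdots s_n)^{1/n}$ for $s$. Then multiply by the square $(\delta s_1\cdots s_n)^{2/n}$. This expresses (3) as a sum of squares, with $c=(n-1,1,\dots,1)$ and $\eta=\varepsilon n$, which contradicts Lemma 4.1. ∎

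**Remark 4.1 (Mixed discriminants).** The mixed discriminant $D=\partial_{t_1}\cdots\partial_{t_n}\det(\sum_it_i\rho_i)$ satisfies $n!\,n^{-n}\operatorname{Cap}\le D\le\operatorname{Cap}$ [16]. Hence, for $n\ge3$, no semidefinite representable function is within a constant factor of $D^{1/n}$. For diagonal $\rho_i$, where $D$ is a permanent, Example 3.1 provides such a function.

### 4.3. Completely positive maps and tensors

Let $G_{n,r}=\{g_1\otimes\dots\otimes g_r\mid g_i\in\mathbb R^{n\times n},\ |\det g_i|=1\}$, and write $\operatorname{cap}_{n,r}$ for its capacity. If $\rho$ is the Choi matrix of $T(X)=\sum_jA_jXA_j^T$, then $f_\rho(g_1\otimes g_2)=\sum_j\|g_1A_jg_2^T\|^2$. Therefore
$$\operatorname{cap}_{n,2}(\rho)=n\operatorname{Cap}(T)^{1/n}.$$

**Theorem 4.2 (Classification).** *Let $n\ge2$ and $r\ge1$. If $r=1$ or $(n,r)=(2,2)$, then $\operatorname{cap}_{n,r}$ is representable. In every other case it is inapproximable. In particular, $\operatorname{Cap}(T)^{1/n}$ is inapproximable for all $n\ge3$.*

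*Proof.* **Case 1: $r=1$.** Here $\operatorname{cap}_{n,1}(\rho)=n(\det\rho)^{1/n}$, which is representable [2].

**Case 2: $(n,r)=(2,2)$.** Let $G=G_{2,2}$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\otimes2}$. This is a symmetric involution of signature $(2,2)$. We claim that $\mathcal C_G=\{M\mid M\succeq\pm J\}$, which implies representability.

Every $g\in G$ satisfies $g^TJg=\pm J$. Since $I\succeq\pm J$, one inclusion follows.

Conversely, let $M\succeq\pm J$. Then $M\succ0$, because $\ker M\subseteq\ker J$. Write $M=C^TC$ and $J=C^T\Lambda C$, with $\Lambda$ diagonal and $|\Lambda|\preceq I$. The matrix $P=C^T|\Lambda|C$ satisfies $0\prec P\preceq M$ and $PJ^{-1}P=J$. Hence $\log P$ anticommutes with $J$. The symmetric matrices that anticommute with $J$ form a four-dimensional space containing $\mathfrak p$, so this space equals $\mathfrak p$. Thus $P\in\mathcal P_G$.

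**Case 3: $n\ge3$ and $r\ge2$.** By Hadamard's inequality, the diagonal entries of $g_2^Tg_2$ have product at least $1$, with equality for diagonal $g_2$. This gives the first of the identities
$$\operatorname{cap}_{n,2}\Big(\sum_i\rho_i\otimes e_ie_i^T\Big)=n\operatorname{Cap}(\rho_1,\dots,\rho_n)^{1/n},\qquad\operatorname{cap}_{n,r+1}(\rho\otimes I)=n\operatorname{cap}_{n,r}(\rho). \tag{4}$$
The second follows from $\min_{|\det g|=1}\|g\|^2=n$. Approximations pull back along these linear maps, so Theorem 4.1 settles this case.

**Case 4: $n=2$ and $r\ge3$.** By (4), we may take $r=3$. Put $e_\pm=e_1\pm e_2$ and $e_{ijk}=e_i\otimes e_j\otimes e_k$, and let
$$v=\tfrac12\big(e_+^{\otimes3}+e_-^{\otimes3}\big)=e_{111}+e_{122}+e_{212}+e_{221}.$$
We have $\langle v,(Y\otimes I\otimes I)v\rangle=2\operatorname{tr}Y$, and likewise for the other factors. So $\operatorname{cap}_{2,3}(vv^T)=4$ by Lemma 3.1(ii). Let
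$$b_i=\begin{pmatrix}d_i&d_ix_i\\0&d_i^{-1}\end{pmatrix},\qquad f=\|(b_1\otimes b_2\otimes b_3)v\|^2 .$$
By Theorem 3.2, it suffices to show that $f-4\varepsilon$ is not a sum of squares in $\mathbb R[d^{\mathbb Q},x]$. Suppose that it is, and let $\phi^2$ be one of the squares. Write $\phi=\sum_{\alpha\in\mathbb Q^3}d^\alpha\phi_\alpha(x)$.

*Step 1: the support.* The entries of $b_i^Tb_i$ involve only the monomials $d_i^2$, $d_i^2x_i$, $d_i^2x_i^2$ and $d_i^{-2}$. By Lemma 2.2, only exponents with all $|\alpha_i|\le1$ occur in $\phi$. Moreover, $\phi_\alpha$ has degree at most one in $x_i$, and it is independent of $x_i$ unless $\alpha_i=1$.

*Step 2: vanishing conditions.* We claim that
$$\alpha_1+\alpha_2>0\quad\Longrightarrow\quad\phi_\alpha(\sigma,-\sigma,x_3)=0\quad\text{for }\sigma=\pm1\text{ and all }x_3. \tag{5}$$
Fix $b_3$. For $i=1,2$, set $d_i^2=\cosh\theta_i$ and $x_i=\tanh\theta_i$. Then $b_i^Tb_i\,e_\pm=e^{\pm\theta_i}e_\pm$, and so
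$$f=e^{\theta_1+\theta_2}\|b_3e_+\|^2+e^{-\theta_1-\theta_2}\|b_3e_-\|^2 .$$
Put $z_1=e^{-\sigma\theta_1}$ and $z_2=e^{\sigma\theta_2}$. Then $f$ is constant on every ray in the quadrant $z>0$. Hence $\phi$ stays bounded as $z\to0$ along every such ray. Furthermore,
$$d_i^{\alpha_i}=(2z_i)^{-\alpha_i/2}\big(1+O(z_i^2)\big),\qquad x_1=\sigma+O(z_1^2),\qquad x_2=-\sigma+O(z_2^2).$$
Since $\alpha_1+\alpha_2\le2$, along each ray we have
$$\phi=\sum_\alpha(2z_1)^{-\alpha_1/2}(2z_2)^{-\alpha_2/2}\,d_3^{\alpha_3}\,\phi_\alpha(\sigma,-\sigma,x_3)+o(1).$$
The homogeneous parts of negative degree in $z$ must vanish, for every $b_3$. Linear independence of monomials gives (5). Since $v$ is symmetric, the analogous statement holds for every pair of indices.

*Step 3: the constant term.* Set $x=0$. Then $f=\sum_\omega d^{2\omega}$, where $\omega$ runs over the vertices of
$$\mathcal T=\operatorname{conv}\{(1,1,1),(1,-1,-1),(-1,1,-1),(-1,-1,1)\}.$$
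By Lemma 2.2, $\phi_\alpha(0)=0$ for $\alpha\notin\mathcal T$. The constant term of $\phi(d,0)^2$ is $\sum_\alpha\phi_\alpha(0)\phi_{-\alpha}(0)$.

Suppose that some $\alpha\ne0$ contributes to this sum. Then $\alpha\in\mathcal T\cap(-\mathcal T)=\{\alpha\mid\sum_i|\alpha_i|\le1\}$. After replacing $\alpha$ by $-\alpha$ if necessary, we have $\alpha_i+\alpha_j>0$ for some $i\ne j$. There are two possibilities.

- If no coordinate of $\alpha$ equals $1$, then $\phi_\alpha$ is constant, and it vanishes by (5).
- Otherwise, $\alpha=e_m$ with $m\in\{i,j\}$. Then $\phi_\alpha$ is an affine function of $x_m$ alone. By (5), it vanishes at $x_m=\pm1$, and hence identically.

Both contradict the choice of $\alpha$. So the constant term is $\phi_0(0)^2\ge0$. Summing over the squares gives $-4\varepsilon\ge0$, a contradiction. ∎

By (4) and Case 2, the capacity of a pair of $2\times2$ matrices is representable. Thus the bound $n\ge3$ in Theorem 4.1 is sharp.

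**Remark 4.2 (Complex data).** The negative statements also hold for Hermitian data and complex groups, because the real and complex capacities agree on real $\rho$. To see this, replace each tensor factor $P_i$ of $P=g^*g$ by the matrix geometric mean $P_i\#\overline{P_i}$. This matrix is real and has determinant one. The resulting tensor product is $P\#\overline P\preceq(P+\overline P)/2$.

### 4.4. Groups of higher rank

For any representation $\pi$ of a group on a Euclidean space, define the capacity as $\inf_h\operatorname{tr}(\pi(h)\rho\,\pi(h)^T)$. Changing the Euclidean norm changes it by bounded factors, and so does not affect inapproximability.

**Theorem 4.3.** *Let $H$ be the group of real points of a connected reductive algebraic group. Suppose that $H$ has an algebraic subgroup $H_0$ isomorphic over $\mathbb R$ to $SL_3$ or to $SL_2\times SL_2$. Then some representation of $H\times(\mathbb R^*)^2$ has inapproximable capacity.*

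*Proof.* Identify $(\mathbb R^*)^2$ with $\{s\in\mathbb R^3\mid s_1s_2s_3=1\}$. We use representations $V_1\oplus V_2\oplus V_3$ in which $s_i$ scales $V_i$.

*Step 1: $H=H_0$.* For $SL_3$, this is Theorem 4.1 with $V_i=\mathbb R^3$. For $SL_2\times SL_2$, act on triples of $2\times2$ matrices by
$$(Z_1,Z_2,Z_3)\mapsto(s_1g_1Z_1,\ s_2g_2Z_2,\ s_3g_1Z_3g_2^{-1}).$$
The Zariski closure of the image is a self-adjoint group with the same capacity. Let $u=(0,1)^T$ and $u'=(-1,1)^T$, and consider the Kempf–Ness polynomial
$$f=s_1^2\|g_1u\|^2+s_2^2\|g_2u'\|^2+s_3^2\|g_1g_2^{-1}\|^2 .$$
Its infimum is at least $3$, because
$$\|g_1u\|\,\|g_1g_2^{-1}\|\,\|g_2u'\|\ge\|g_1u\|\,\|g_1u'\|\ge|\det(u,u')|=1 .$$
With $x_1+x_2+x_3=\delta$, substitute
$$g_1=\delta^{-1/2}\begin{pmatrix}\delta&x_1\\0&1\end{pmatrix},\qquad g_2=\delta^{-1/2}\begin{pmatrix}\delta&x_1+x_3\\0&1\end{pmatrix},\qquad s\mapsto\frac{(\delta^{1/2}s_1,\ \delta^{1/2}s_2,\ s_3)}{(\delta s_1s_2s_3)^{1/3}} .$$
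Then $(\delta s_1s_2s_3)^{2/3}(f-\eta)$ is the function (3) with $n=3$ and $c=(1,1,2)$. Lemma 4.1 and Theorem 3.2 show that the capacity is inapproximable.

*Step 2: general $H$.* Write $\operatorname{cap}$ for the capacity in Step 1. Since $H_0$ is reductive, each $V_i$ embeds in the restriction of a representation $\widetilde V_i$ of $H$. There is also a representation $V_0$ of $H$ with a unit vector $v_0$ whose stabilizer is $H_0$ and whose orbit is closed [7, §§2–3]. Let $\widetilde{\operatorname{cap}}$ be the capacity of $\widetilde V_1\oplus\widetilde V_2\oplus\widetilde V_3\oplus V_0$, where $s$ acts trivially on $V_0$. Suppose that it has an $\varepsilon$-approximation $S$.

Since the orbit is closed, $\{h\mid\|hv_0\|^2\le2/\varepsilon\}\subseteq\mathcal KH_0$ for some compact set $\mathcal K\subseteq H$. Hence there is $c\in(0,1]$ such that, for all $t\ge0$ and all $\rho\succeq0$ on $V_1\oplus V_2\oplus V_3$,
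$$\min\{2t/\varepsilon,\ c\operatorname{cap}(\rho)\}\le\widetilde{\operatorname{cap}}(\rho\oplus tv_0v_0^T)\le\operatorname{cap}(\rho)+t .$$
Consider the shadow
$$\{(\rho,t')\mid\exists\,t\ge\max\{t',0\}:\ (\rho\oplus tv_0v_0^T,\,2t)\in S\}.$$
The upper bound shows that it lies in $\operatorname{hyp}(\operatorname{cap})$. The lower bound, with $t=\frac{\varepsilon c}2\operatorname{cap}(\rho)$, shows that it contains $\operatorname{hyp}(\frac{\varepsilon c}2\operatorname{cap})$. This contradicts Step 1. ∎

The hypothesis holds for every simply connected semisimple group of rank at least two that is split or complex. Such a group contains $SL_2\times SL_2$, $SL_3$, $Sp_4$ or the exceptional group of rank two, and the last two contain $SL_2\times SL_2$ and $SL_3$, respectively.

## 5. Theorems of the alternative and applications

### 5.1. Semi-infinite optimization on a ball

Let $\mathcal Y$ be a nonempty compact set. Let $f(g,y)=f_{\rho(y)}(g)-c(y)$, where $\rho:\mathcal Y\to\mathbb S^N_+$ and $c:\mathcal Y\to\mathbb R$ are continuous. The next result parallels [14, Theorem 5.1].

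**Theorem 5.1 (Theorem of the alternative and exactness).** *Let $k=k(G,R)$ be as in Theorem 3.1. Exactly one of the following statements holds:*

*(i) some $g\in G_R$ satisfies $f(g,y)<0$ for all $y\in\mathcal Y$;*

*(ii) some probability measure $\mu$ on $\mathcal Y$ satisfies $\int f(\cdot,y)\,d\mu(y)\in\mathscr Q_k$.*

*Moreover, for every $\rho_0\succeq0$,*
$$\inf\{f_{\rho_0}(g)\mid g\in G_R,\ f(g,y)\le0\ \forall y\}=\inf\{L(f_{\rho_0})\mid L\in\mathcal B_k,\ L(f(\cdot,y))\le0\ \forall y\},$$
*and $\Phi$ maps optimal functionals to optimal points.*

*Proof.* Statements (i) and (ii) are incompatible, because elements of $\mathscr Q_k$ are nonnegative on $G_R$. If (i) fails, then $\max_y(\langle\rho(y),M\rangle-c(y))\ge0$ for every $M\in\mathcal D_R$. The minimax theorem gives a probability measure $\mu$ with $\int f(g,y)\,d\mu(y)\ge0$ on $G_R$. Theorem 3.1(i), applied to $\int\rho\,d\mu$, then gives (ii).

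Point evaluations show that the right-hand infimum is at most the left-hand one. Conversely, by Theorem 3.1(ii), $\Phi$ sends each feasible functional to a feasible point whose objective value is no larger. ∎

### 5.2. The size must grow with the radius

**Corollary 5.1.** *Suppose that $\operatorname{cap}_G$ is inapproximable, and fix $\varepsilon\in(0,1]$. Let $\nu(R)$ be the least size of a shadow lying between the hypographs of $\rho\mapsto\varepsilon\min_{G_R}f_\rho$ and $\rho\mapsto\min_{G_R}f_\rho$. Then $\nu(R)$ is finite for all $R>N$, and $\nu(R)\to\infty$ as $R\to\infty$.*

*Proof.* Finiteness follows from Theorem 3.1(i). Suppose that $\nu(R)\le\nu$ for arbitrarily large $R$. The kernel
$$\kappa(\rho,g)=\frac{f_\rho(g)-\varepsilon\operatorname{cap}_G(\rho)}{\|g\|^2}\qquad(\rho\succeq0,\ \operatorname{tr}\rho=1,\ g\in G)$$
takes values in $[0,1]$. By Lemma 2.1, each of its finite submatrices has a positive semidefinite factorization of size $\nu+1$. By [8], such a factorization of a matrix with entries in $[0,1]$ can be chosen with all operator norms at most $\sqrt{\nu+1}$. Tychonoff's theorem then gives a factorization $\kappa(\rho,g)=\langle A_\rho,Y_g\rangle$ of the whole kernel.

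Let $W$ be spanned by $1$ and the entries of $\|g\|Y_g^{1/2}$. Then $\{(\rho,t)\mid\rho\succeq0,\ f_\rho-t\in\Sigma W\}$ is an $\varepsilon$-approximation of $\operatorname{cap}_G$, a contradiction. ∎

### 5.3. A limit to composition principles

Let $n\ge3$, and let $z$ collect real variables $s_i$, $d_i$ and $b_{ij}$ for $i<j$. Let $b$ be the upper triangular matrix with diagonal entries $d_i^n$ and off-diagonal entries $b_{ij}$. Define
$$\mathfrak J_n=\Big\{\sum_{i=1}^ns_i^{2n}\operatorname{tr}(b\rho_ib^T)-t\prod_{i=1}^ns_i^2d_i^2+c\ \Big|\ \rho_i\succeq0,\ t\ge0,\ c\in\mathbb R\Big\}\subseteq\mathbb R[z].$$

**Corollary 5.2.** *Every finitely supported probability measure $\mu$ has a point $z_\mu$ such that $\int f\,d\mu\ge f(z_\mu)$ for all $f\in\mathfrak J_n$. However, there is no surjective polynomial map $h$ and no degree for which $\{f\circ h\mid f\in\mathfrak J_n\}$ is a Jensen class in the sense of [14].*

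*Proof.* Put $w=\prod_is_i^2d_i^2$ and $P=b^Tb\otimes\operatorname{diag}(s_i^{2n})$. On $\{w>0\}$, the map $(w,P/w)$ has image $\mathbb R_{>0}\times\mathcal P_{G_n}$.

If $\int w\,d\mu=0$, take $z_\mu=0$. Otherwise, Lemma 3.1 gives $\int P\,d\mu\in(\int w\,d\mu)\,\mathcal C_{G_n}$. So some $z_\mu$ satisfies $w(z_\mu)=\int w\,d\mu$ and $P(z_\mu)\preceq\int P\,d\mu$. This proves the first claim.

For $\rho\succeq0$, the polynomial $\langle\rho,P\rangle-tw$ is nonnegative exactly when $t\le\operatorname{cap}_{G_n}(\rho)$. It is SOS when $t\le0$, and nonnegative members of a Jensen class are SOS [14, Lemma 3.1]. If $h$ existed, then $\operatorname{hyp}(\operatorname{cap}_{G_n})$ would be the set of $(\rho,t)$ with $\rho\succeq0$ for which $(\langle\rho,P\rangle-tw)\circ h$ is SOS. This set is a shadow, which contradicts Theorem 4.1. ∎

## 6. Conclusions

For Kempf–Ness polynomials, Jensen's inequality extends from measures to positive functionals on every ball, at an order that does not depend on the data. On the whole group it extends for geometric programs. For operator scaling in dimension at least three, it fails by an unbounded factor in every moment model.

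The negative results concern fixed SDPs in which the data enter affinely. They do not exclude SDPs whose size depends on the conditioning of the input, or whose coefficients depend nonlinearly on it. We have not obtained quantitative bounds on $k(G,R)$ or $\nu(R)$. We also leave open the classification for products of a rank-one group with a torus, and for noncubical tensor formats.

## Appendix A. Proof of Lemma 3.2

Let $\mathcal A$ be the ring of polynomial functions on $G$. Regard $X$ as the matrix of coordinate functions, with entries in $\mathcal A$. Equation (2) reads $\Theta(\ell,S)=X-I$ for the $\mathcal A$-linear map
$$\Theta:(\mathfrak g\otimes\mathcal A)\oplus\mathcal A^{N\times N}\to\mathcal A^{N\times N},\qquad\Theta(\ell,S)=\ell+(X-I)S(X-I).$$

**Step 1: there is a polynomial solution.** By Krull's intersection theorem, applied to the cokernel of $\Theta$, it suffices to solve the equation over $\overline{\mathcal A}=\mathcal A/\mathfrak m^j$ for every maximal ideal $\mathfrak m$ and every $j\ge1$. The algebra $\overline{\mathcal A}$ is finite-dimensional over $\mathbb R$.

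The matrices over $\overline{\mathcal A}$ that satisfy the equations of $G$ form a real algebraic group $G(\overline{\mathcal A})$. This group acts on the real vector space $\overline{\mathcal A}^{\,N}$, and it contains $X$. By the Jordan–Chevalley decomposition, it contains the unipotent part $X_u$ of $X$. It therefore contains $\exp(t\log X_u)$ for all real $t$. Differentiating the equations of $G$ at $t=0$ gives $\log X_u\in\mathfrak g\otimes\overline{\mathcal A}$.

Choose a real polynomial $\chi$ that agrees to high order with $\log(z/\lambda)$ at every $\lambda\in\operatorname{spec}X\cup\{1\}$. Then $\chi(X)=\log X_u$. Also, $z-1-\chi(z)=(z-1)^2\chi_1(z)$ for a polynomial $\chi_1$. Thus $(\log X_u,\chi_1(X))$ is a solution over $\overline{\mathcal A}$.

**Step 2: positivity at one point.** Let $X_0\in\mathcal P_G$, and put
$$\psi(z)=\frac{z-1-\log z}{(z-1)^2}.$$
This function is holomorphic near $(0,\infty)$ and positive on that interval. The exponential map of $\mathfrak g$ is a local diffeomorphism at the symmetric matrix $\log X_0$. So the principal logarithm maps a neighborhood of $X_0$ in $G$ into $\mathfrak g$. Hence $(\log X,\psi(X))$ is an analytic solution of (2) near $X_0$.

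Since $G$ is smooth, the Taylor series of this solution is a solution over the completion $\widehat{\mathcal A}$ at $X_0$. Its difference from a polynomial solution lies in $\ker(\Theta\otimes\widehat{\mathcal A})$. By flatness, this kernel equals $(\ker\Theta)\otimes\widehat{\mathcal A}$. Therefore some element of $\ker\Theta$ has the same value at $X_0$ as the difference. Adding it to the polynomial solution gives a polynomial solution with $S(X_0)=\psi(X_0)\succ0$.

**Step 3: patching.** By compactness, there are finitely many polynomial solutions $(\ell_i,S_i)$ and a continuous partition of unity $(\theta_i)$ on $\mathcal K$ such that $\sum_i\theta_i(S_i+S_i^T)\succ0$ on $\mathcal K$. Approximate the $\theta_i$ uniformly on $\mathcal K$ by polynomials $\tilde\theta_i$ whose sum is identically $1$. Then $\sum_i\tilde\theta_i(\ell_i,S_i)$ solves (2). It has the required positivity once the approximation is close enough. ∎

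## Appendix B. Proof of Proposition 3.1

If $p=0$, then $B$ is a point and there is nothing to prove. Assume that $p\ge1$.

**Step 1: a generic point at infinity.** Each function $w$ in a fixed basis of $W$ satisfies an equation $Q_w(d,x,w(d,x))=0$, where $Q_w$ is a nonzero squarefree polynomial. Each $w$ is also continuous outside a proper algebraic subset.

Choose a nonzero polynomial $\Delta(d,x)$ that vanishes on these subsets. We also require it to be divisible by the leading coefficients and the discriminants of the $Q_w$ with respect to their last variable. Write $\Delta=\sum_\alpha\Delta_\alpha(x)d^\alpha$.

Choose $\omega\in\mathbb R^p$ with rationally independent entries such that $\langle\omega,\beta_j\rangle>0$ for all $j$. Let $\alpha_0$ be the unique minimizer of $\langle\omega,\alpha\rangle$ among the $\alpha$ with $\Delta_\alpha\ne0$.

Right translations by elements of $U$ preserve $\mathcal F$ and fix $d$. They act transitively on the $x$-space by polynomial automorphisms. After replacing $W$ by a translate, we may therefore assume that $\Delta_{\alpha_0}(0)\ne0$.

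**Step 2: series expansions.** Choose linearly independent $c_1,\dots,c_p\in\mathbb Z^p$, close to $\omega$ in direction, such that
$$\omega=\sum_i\theta_ic_i\ \text{ with all }\theta_i>0,\qquad\langle c_i,\alpha-\alpha_0\rangle>0\ \text{ whenever }\Delta_\alpha\ne0\text{ and }\alpha\ne\alpha_0 .$$
Introduce coordinates $y\in\mathbb R^p_{>0}$ by $\log d=\sum_i(\log y_i)c_i$. Every Laurent monomial in $y$ is a monomial in $d$ with rational exponents.

In these coordinates, $\Delta$ is a Laurent monomial in $y$ times a polynomial that does not vanish at $(y,x)=(0,0)$. Hence, for small $\eta>0$, it has no zeros on the complex domain
$$\Pi=\{0<|y_i|<\eta,\ |x_j|<\eta\}.$$
The roots of each $Q_w$ thus form a finite unramified covering of $\Pi$. The fundamental group of $\Pi$ is $\mathbb Z^p$, so these coverings become trivial after all the $c_i$ are multiplied by a suitable positive integer.

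The roots are then holomorphic on $\Pi$. After shrinking $\eta$, they are bounded by $C|y_1\cdots y_p|^{-M}$ for some $C$ and some integer $M$, because the leading coefficients divide $\Delta$. By Riemann's extension theorem, each root is $(y_1\cdots y_p)^{-M}$ times a convergent power series in $(y,x)$.

The real box $\Pi_+=\{0<y_i<\eta,\ |x_j|<\eta\}$ is connected, and each basis function is continuous on it. So each basis function coincides there with a single root. Consequently, every element of $W$ has such an expansion on $\Pi_+$, with real coefficients.

**Step 3: degeneration.** Right translation by $a(\tau^{\omega_1},\dots,\tau^{\omega_p})$ is the map
$$\lambda_\tau:\quad y_i\mapsto\tau^{\theta_i}y_i,\qquad x_j\mapsto\tau^{\langle\omega,\beta_j\rangle}x_j .$$
All weights are positive. Hence, for every $z\in B$, the point $\lambda_\tau z$ lies in $\Pi_+$ for all sufficiently small $\tau>0$.

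A nonzero $w\in W|_{\Pi_+}$ has a lowest weight $e(w)$. Its terms of that weight form a finite sum $\bar w\in\mathbb R[d^{\mathbb Q},x]$, and
$$\tau^{-e(w)}w(\lambda_\tau z)\to\bar w(z)\qquad\text{as }\tau\to0,\text{ for every }z\in B.$$
Take a basis $w_1,\dots,w_\nu$ of $W|_{\Pi_+}$ that is adapted to the filtration by lowest weight. Then $\bar w_1,\dots,\bar w_\nu$ are linearly independent. Let $W_0$ be their span, and put
$$\mathbf w_\tau(z)=\big(\tau^{-e(w_i)}w_i(\lambda_\tau z)\big)_i,\qquad\bar{\mathbf w}(z)=\big(\bar w_i(z)\big)_i .$$

Let $f\in\mathcal F$. Since $f\circ\lambda_\tau^{-1}\in\mathcal F\subseteq\Sigma W$, there are matrices $H_\tau\succeq0$ such that
$$f(z)=\mathbf w_\tau(z)^TH_\tau\,\mathbf w_\tau(z)\qquad\text{whenever }\lambda_\tau z\in\Pi_+ . \tag{6}$$
Choose points $z_1,\dots,z_\nu$ for which the vectors $\bar{\mathbf w}(z_i)$ form a basis of $\mathbb R^\nu$. There is $c>0$ such that $\sum_i\mathbf w_\tau(z_i)\mathbf w_\tau(z_i)^T\succeq cI$ for all small $\tau$. By (6),
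$$c\operatorname{tr}H_\tau\le\sum_if(z_i).$$
So $H_\tau$ converges to some $H\succeq0$ along a sequence $\tau\to0$. Passing to the limit in (6) gives $f=\bar{\mathbf w}^TH\bar{\mathbf w}$ on all of $B$. Thus $f\in\Sigma W_0$. ∎
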